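\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A sharp word length threshold for resolving three species
from pooled $k$-mer counts under the coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alignment-free methods often reduce each genome to one vector of $k$-mer
counts. This discards the division of the genome into genes, which matters
when gene trees disagree. With aligned genes of length $\ell$, a species tree
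branch of length $f$ can be resolved from about $f^{-2}\ell^{-1/2}$ genes,
whereas averaging over genes uses about $f^{-2}$. We find the word length at
which pooled counts regain this advantage.

We consider three species under the multispecies coalescent, with
Jukes--Cantor substitutions, a molecular clock and no indels. Let $G$ be the
total length of the genes. If $4^k\le G/(\log G)^6$, every method needs
$f^{-2}/(\log G)^{O(1)}$ genes, whatever their length. If
$4^k\ge G(\log G)^3$, a polynomial-time method that knows the root height and
the mutation rate needs only $O(f^{-2}\ell^{-1/2})$ genes, provided that
$\max\{2k,(\log G)^2\}\le\ell\le G^c$ for a constant $c>0$. For such genes,
and for gene numbers well between these two bounds, the best success
probability jumps from $1/3$ to $1$ at $k=\log_4G+O(\log\log G)$.
\end{abstract}

\section{Introduction}

Counting $k$-mers is a way to compare genomes without assembling them,
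identifying orthologous genes, or aligning those genes. Programs such as AAF
\cite{AAF} and Mash \cite{Mash} work with one collection of $k$-mers for each
species. The word length is usually chosen so that $4^k$ comfortably exceeds
the genome size, which makes chance matches rare. This is a sensible rule for
a particular distance. It does not tell us whether a better method could
extract the same phylogenetic information from shorter words.

Rigorous work on $k$-mer methods has mostly used counts from separate blocks
of sequence. Daskalakis and Roch \cite{DR} introduced blocks, and Allman,
Rhodes and Sullivant \cite{ARS} combined them with a model-based distance.
Fan, Legried and Roch \cite{FLR} showed, for a two-state model, that counts of
a fixed word length over whole sequences do not permit consistent estimation.
Durden and Sullivant \cite{DS} took the blocks to be genes and let the gene
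trees vary according to the multispecies coalescent. They proved that expected
$k$-mer distances generically identify the unrooted species tree on five or
more taxa. They left open how $k$-mer methods compare with other ways of
estimating species trees.

The natural basis for such a comparison is the number $N$ of genes needed to
resolve a short branch of length $f$. Averaging distances over aligned genes
succeeds when $N$ has order $f^{-2}$ \cite{DNR}. Mossel and Roch \cite{MR}
showed that one can do much better by counting the genes in which two species
are unusually similar. For genes of length $\ell=f^{-2+2\kappa}$, with
$0<\kappa<1$, they proved that order $f^{-2}\ell^{-1/2}$ genes are necessary
and sufficient for methods based on the Hamming distances of individual genes.
The clock assumption in their algorithm was later removed \cite{DMNR}. This
saving depends on knowing which sites share a gene tree, and that knowledge
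appears to be lost when the $k$-mers of all genes are pooled.

The goal of this paper is to decide when it really is lost. We work with three
species, a molecular clock, and indel-free Jukes--Cantor sequences of total
length $G=N\ell$. We show that the answer changes abruptly at $k=\log_4G$.
Slightly below this word length, no function of the pooled counts can resolve
the branch with fewer than $f^{-2}$ genes, up to a power of $\log G$. Slightly
above it, the pooled counts achieve the Mossel--Roch rate, provided that the
root height and mutation rate are known and that $\ell$ lies between
$(\log G)^2$ and a small power of $G$. Thus, in this range, the counts are
either as useful as the distances between aligned orthologs or no better than
a guess. The threshold is half the word length $2\log_4G$ needed to
reconstruct a random sequence of length $G$ from its $k$-mers
\cite{DFS,AMRW}; see \cite{LS} for pooled collections of sequences.

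Section \ref{sec:model} describes the model. Section \ref{sec:short} proves
the lower bound, which is the main part of the work. Section \ref{sec:long}
gives the estimator for long words and deduces the threshold. Section
\ref{sec:dist} shows that the distance used in \cite{ARS,DS} attains the lower
bound, up to logarithmic factors, for suitable parameters. Section
\ref{sec:disc} discusses what remains open.

\section{Pooled $k$-mer Spectra under the Coalescent}\label{sec:model}

In this section, we specify the model and write the distribution of a gene as
a mixture of two simpler distributions.

Time is measured backwards from the present, in units in which two lineages in
the same population coalesce at rate $1$. The species tree $T_{12}$ has its
root at time $\tau$, and species $1$ and $2$ diverge at time $\tau-f$, where
$0<f\le\tau/2$. The trees $T_{13}$ and $T_{23}$ are obtained by relabeling.
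Setting $f=0$ gives the star tree.

We draw $N$ independent gene trees from the multispecies coalescent \cite{RY},
with one lineage per species. On each gene tree, $\ell$ sites evolve
independently over a four-letter alphabet $\Sigma$. The root letter is
uniform. Along each lineage a site is hit at rate $\mu$, and a hit replaces
its letter by a uniform one. Two lineages that coalesce at time $s$ therefore
agree at a site with probability
\[
p(s)=\tfrac14+\tfrac34e^{-2\mu s}.
\]
We put $p_0=p(\tau)$. Given the gene trees, the letters of any one species are
independent and uniform. The three letters at a site form a \emph{column}.

\begin{definition}
For a word $S$, let $X(S)\in\Z^{4^k}$ count the occurrences of each word of
length $k$ as a consecutive substring of $S$. If $S_{j1},\dots,S_{jN}$ are the
genes of species $j$, its \emph{pooled spectrum} is $X_j=\sum_gX(S_{jg})$. We
write $P_{12},P_{13},P_{23}$ and $P_*$ for the laws of $(X_1,X_2,X_3)$ under
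the three resolved trees and the star tree.
\end{definition}

Throughout, $\mu,\tau>0$ are fixed, $G=N\ell$, and $L=\log G$. Implied
constants depend only on $\mu$ and $\tau$. All statements assume that $G$
exceeds a constant depending on $\mu$ and $\tau$.

A gene tree consists of a cherry and two coalescence times $s$ and $s+t$. Call
a gene \emph{early} if $s<\tau$, and \emph{ordinary} otherwise. Under
$T_{12}$, a gene is early with probability
\[
\varphi=1-e^{-f},
\]
and then its cherry is $12$. An ordinary gene has the same law as a gene under
the star tree. Its cherry is uniform, and $s-\tau$ and $t$ are independent
exponential variables with rates $3$ and $1$.

We describe a gene tree with cherry $12$ by
\[
\gamma=(y,u)=(e^{-\mu s},e^{-2\mu t}).
\]
Let $\pi_\gamma$ be the law of a column. By reversibility, it is obtained from
a uniform letter by making three independent copies, which escape
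randomization with probabilities $y$, $y$ and $yu$. Hence $\pi_\gamma$ is a
polynomial of degree at most $3$ in each of $y$ and $u$. Its entries are
bounded away from zero for $0\le y\le e^{-\mu\tau/2}$ and $0\le u\le1$. Put
$y_0=e^{-\mu\tau}$. For an ordinary gene, the part of the law with cherry $12$
has density
\begin{equation}\label{eq:density}
\varrho(y,u)=\text{const}\cdot y^{3/\mu-1}u^{1/(2\mu)-1}
\qquad\text{on }(0,y_0]\times(0,1].
\end{equation}
An early gene has $y_0<y\le y_0e^{\mu f}$, so it lies just outside this
support.

\section{Indistinguishability from Short Words}\label{sec:short}

In this section, we prove that long genes are of almost no help when the words
are short.

\begin{theorem}\label{thm:short}
In the model of Section \ref{sec:model}, suppose that $4^k\le G/L^6$. Then
\[
d_{\mathrm{TV}}(P_{12},P_*)\le f\sqrt N\,L^{O(1)}.
\]
Consequently, if the species tree is chosen uniformly from
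$T_{12},T_{13},T_{23}$, every estimator based on the pooled spectra is correct
with probability at most $\frac13+f\sqrt N\,L^{O(1)}$.
\end{theorem}

There are about $Nf$ early genes, so it suffices to show that each changes the
law of the spectra by $L^{O(1)}/\sqrt N$. We first show that the spectra
cannot detect an exchange of segments between two genes. This lets us separate
a change at one site from the gene in which it occurs. The separated change is
a polynomial of low degree in the gene tree, and can therefore be hidden in
the random fluctuations of the other gene trees.

Since $d_{\mathrm{TV}}(P_{12},P_*)\le\min\{1,Nf\}$, we may assume that $N$ and
$1/f$ exceed any prescribed power of $L$. Note that $k\le L$. Set
\[
R=\lceil3\log_2G\rceil,\qquad K=2kR,\qquad n_0=\lfloor N/4\rfloor .
\]

We work with finitely supported signed measures on $\Z^{3\cdot4^k}$, the
lattice containing the triples of spectra. Products denote convolution,
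$\delta_x$ is a point mass, $1=\delta_0$, and $\|\cdot\|$ is the sum of the
absolute values of the masses. For an alignment of three sequences, $X$
denotes its triple of spectra. Let $\nu$ and $\sigma$ be the laws of $X$ for
an ordinary and an early gene. Then
\[
P_*=\nu^N,\qquad P_{12}=\big((1-\varphi)\nu+\varphi\sigma\big)^N .
\]
Define $\|a\|_n=\|a\nu^n\|$. This measures how visible $a$ remains among $n$
ordinary genes. It is nonincreasing in $n$, is unchanged by translating $a$,
and satisfies $\|aa'\|_{n+n'}\le\|a\|_n\|a'\|_{n'}$.

\begin{lemma}\label{lem:score}
Let $\zeta$ be a function of the tree and the sequences of an ordinary gene,
with $\E\zeta=0$. Then
$\|\E[\zeta\delta_X]\|_n\le\sup|\zeta|/\sqrt{n+1}$.
\end{lemma}

\begin{proof}
Take $n+1$ independent ordinary genes, and let $\bar\zeta$ be the average of
their values of $\zeta$. By symmetry,
$\E[\zeta\delta_X]\nu^n=\E[\bar\zeta\,\delta_{W}]$, where $W$ is the sum of
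their spectra. The norm is at most $\E|\bar\zeta|$.
\end{proof}

The next lemma adapts the entropy method for random walks on groups
\cite{KV,BDKY}. A \emph{context} is a pair $\omega=(U,V)$ of words of length
$k-1$. For a letter $x$, let $Y(\omega,x)=X(UxV)$, placed in the coordinates
of a fixed species $j$.

\begin{lemma}\label{lem:entropy}
If $\ell\ge2k$, $1\le n\le N$, and $\omega$ is uniform, then
\[
\E\max_{x,x'}\|\delta_{Y(\omega,x)}-\delta_{Y(\omega,x')}\|_n
=O\Big(\sqrt{4^kkL/(n\ell)}\Big).
\]
\end{lemma}

\begin{proof}
In each of $n$ ordinary genes, mark the centers of at least $\ell/(4k)$
disjoint windows of length $2k-1$. Call a marked site fresh if it is hit on
the lineage of species $j$ during $(0,\tau)$. The number $m$ of fresh sites is
binomial with constant success probability, so $\E[1/(m+1)]=O(k/(n\ell))$.

Given the set of fresh sites, their letters in species $j$ are uniform and
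independent of each other and of all other letters. Their contexts
$\omega_1,\dots,\omega_m$ are independent and uniform. Let $\lambda_\omega$ be
the law of $Y(\omega,x)$ for uniform $x$, and put
$\Lambda_i=\lambda_{\omega_1}\cdots\lambda_{\omega_i}$. Conditioning on all
other letters shows that $\nu^n$ is a mixture of translates of $\Lambda_m$.

Fix $m\ge1$, and let $h_i$ be the expected Shannon entropy of $\Lambda_i$. On
the support of $\Lambda_m$, each of the $4^k$ relevant coordinates lies in
$\{0,\dots,G\}$. Thus $h_m\le4^k\log(G+1)$, and some $i<m$ satisfies
$h_{i+1}-h_i\le4^k\log(G+1)/m$.

This increment is the expected mutual information between a uniform letter $x$
and $Y(\omega,x)+W$, where $W$ is independent of $x$ and has law $\Lambda_i$.
By Pinsker's inequality, it is at least
\[
\frac18\,\E\sum_x\|(\delta_{Y(\omega,x)}-\lambda_\omega)\Lambda_i\|^2
\ \ge\ \frac1{16}\,
\E\max_{x,x'}\|(\delta_{Y(\omega,x)}-\delta_{Y(\omega,x')})\Lambda_i\|^2 .
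\]
Replacing $\Lambda_i$ by $\Lambda_m$ cannot increase these norms. With
$\Lambda_m$, the last expectation is therefore $O(4^kL/(m+1))$, a bound that
also holds for $m=0$. Average over $m$ and apply the Cauchy--Schwarz
inequality.
\end{proof}

We now allow the column law to vary along a gene. For a list
$w=(w_1,\dots,w_m)$ of signed measures on $\Sigma^3$, let $[w]$ be the image
of $w_1\otimes\dots\otimes w_m$ under $X$. Inside brackets, juxtaposition
means concatenation of lists, and $\gamma$ stands for $\pi_\gamma$. Thus
$[\gamma^\ell]$ is the law of the spectra of a gene with tree $\gamma$.

Exchanging the tails of two sequences at a common word of length $k-1$
preserves their pooled spectrum; this is the idea behind Ukkonen's
transformations \cite{Uk}. The next lemma requires only that the two
alignments have a common \emph{distribution} along a stretch.

\begin{lemma}\label{lem:exchange}
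Suppose that $\ell\ge2k$. Let $\mathbf c$ be a list of $K$ probability laws on
$\Sigma^3$, each with uniform marginals. Let
$\mathbf a,\mathbf b,\mathbf a',\mathbf b'$ be lists of signed measures, and
let $S$ be the product of the norms of all their entries. Then
\[
\big\|[\mathbf{acb}][\mathbf a'\mathbf c\mathbf b']
-[\mathbf{ac}\mathbf b'][\mathbf a'\mathbf{cb}]\big\|_{n_0}\le2SG^{-3}.
\]
\end{lemma}

\begin{proof}
By multilinearity we may assume that the entries outside $\mathbf c$ are point
masses. Draw independent alignments from $\mathbf{acb}$ and
$\mathbf a'\mathbf c\mathbf b'$, and let $W$ be the sum of their spectra.
Divide $\mathbf c$ into $R$ blocks of length $2k$, and put a cut in the middle
of each.

For $J\subseteq\{1,\dots,R\}$, exchange the tails of the alignments at every
cut in $J$. No $k$-mer crosses two cuts. The total spectrum therefore becomes
$W+\sum_{i\in J}\kappa_i$, where $\kappa_i$ depends only on the letters in
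block $i$. In particular, the $\kappa_i$ are independent. The new total has
law $[\mathbf{acb}][\mathbf a'\mathbf c\mathbf b']$ when $|J|$ is even, and
$[\mathbf{ac}\mathbf b'][\mathbf a'\mathbf{cb}]$ when $|J|$ is odd. Summing
with signs gives
\begin{equation}\label{eq:parity}
2^{R-1}\big([\mathbf{acb}][\mathbf a'\mathbf c\mathbf b']
-[\mathbf{ac}\mathbf b'][\mathbf a'\mathbf{cb}]\big)
=\E\Big[\delta_W\prod_{i=1}^R(1-\delta_{\kappa_i})\Big].
\end{equation}

Consider one cut and one species. Let $U,U'$ be the words of length $k-1$
before the cut in the two alignments, and $V,V'$ those after it. These four
words are independent and uniform. If $Z$ is a fifth such word, the component
of $\kappa_i$ in this species is
\begin{multline*}
X(UV')+X(U'V)-X(UV)-X(U'V')\\
=\big(X(UV'Z)-X(UVZ)\big)-\big(X(U'V'Z)-X(U'VZ)\big).
\end{multline*}
Change $V$ into $V'$ one letter at a time. Over the three species, this writes
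$\kappa_i$ as a sum of at most $6k$ vectors $Y(\omega,x')-Y(\omega,x)$, each
with a uniformly distributed context. The function
$x\mapsto\|1-\delta_x\|_n$ on the lattice is subadditive. With
$n=\lfloor n_0/R\rfloor$, Lemma \ref{lem:entropy} gives
\[
\E\|1-\delta_{\kappa_i}\|_n
=O\Big(\sqrt{4^kk^3LR/G}\Big)=O(L^{-1/2})\le1 .
\]
By independence, the right side of \eqref{eq:parity} has $\|\cdot\|_{n_0}$ at
most $1$. Since $2^{-R}\le G^{-3}$, the lemma follows.
\end{proof}

Fix an early gene tree $\gamma^*=(y^*,u^*)$, and put
\[
D=3(2K+1)R,\qquad \rho=\frac1{2KD^2}.
\]
Choose an interval $I\subset[\rho,1]$ of length $1/K$ within distance $\rho$
of $u^*$, and let $B=[y_0-1/K,y_0]\times I$. Let $B^+$ be obtained by
extending $B$ by $\rho$ on each side and keeping the points with $u\le1$.
Because $f$ is small, $\gamma^*\in B^+$.

Let $\partial$ denote differentiation in $\gamma$ along a fixed vector of
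length at most $1$. All bounds below are uniform in this vector and in
$\gamma^*$. By \eqref{eq:density} and the properties of $\pi_\gamma$,
\begin{equation}\label{eq:box}
\varrho\ge L^{-O(1)}\text{ on }B,\qquad
\pi_\gamma\le\big(1+O(1/K)\big)\pi_{\gamma'},\qquad
|\partial\pi_\gamma|\le O(1)\,\pi_{\gamma'}
\end{equation}
for all $\gamma,\gamma'\in B^+$. For $w\in(B^+)^m$, let $\partial_i[w]$ be
$[w]$ with its $i$th entry replaced by $\partial\pi_{w_i}$.

\begin{lemma}\label{lem:transfer}
Suppose that $\ell>2K$. There are an integer $M\le L^{O(1)}$ and signed
measures $\Psi(e)$, for $e\in(B^+)^{2K+1}$, with the following properties.
\begin{enumerate}
\item $\|\Psi(e)\|=O(1)$ and $\|\Psi(e)\|_{n_0}\le L^{O(1)}/\sqrt N$.
\item $\Psi(\gamma):=\Psi(\gamma,\dots,\gamma)$ is a polynomial of degree at
most $D$ in each of $y$ and $u$.
\item If $w\in(B^+)^\ell$, $K<i\le\ell-K$, and $e=(w_{i-K},\dots,w_{i+K})$,
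then
\[
\big\|\partial_i[w]\,\nu^M-[w]\,\Psi(e)\big\|_{n_0}=O(G^{-3}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma'$ be an ordinary gene tree conditioned to have cherry $12$ and to
lie in $B$. Define
\[
\beta(e)=\E\,[e\,\gamma'^{\,\ell-2K-1}],\qquad
\beta'(e)=\E\,\partial_{K+1}[e\,\gamma'^{\,\ell-2K-1}].
\]
Only $2K+1$ column laws have been altered. By \eqref{eq:box}, both
$\beta(e)-\nu$ and $\beta'(e)$ have the form $\E[\zeta\delta_X]$ of Lemma
\ref{lem:score}, with $|\zeta|\le L^{O(1)}$. Hence
$\|\beta'(e)\|_{n_0}\le L^{O(1)}/\sqrt N$, and there is an integer
$m\le L^{O(1)}$ such that $\|\nu-\beta(e)\|_m\le\frac12$ for every $e$.

We invert $\beta(e)$ approximately by a geometric series. Put $M=R(m+1)$ and
\[
q(e)=\nu^{Rm}\sum_{j=0}^{R-1}\nu^{R-1-j}\big(\nu-\beta(e)\big)^j .
\]
Then $\|q(e)\|\le2$, and
\begin{equation}\label{eq:inverse}
\|\beta(e)q(e)-\nu^M\|=\big\|(\nu-\beta(e))^R\big\|_{Rm}\le G^{-3}.
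\end{equation}
Set $\Psi(e)=\beta'(e)q(e)$. The first property is now clear. The second holds
because $\beta$ and $\beta'$, evaluated at $(\gamma,\dots,\gamma)$, have
degree at most $3(2K+1)$ in each variable.

For the third, consider $\partial_i[w]\,[e\,\gamma'^{\,\ell-2K-1}]$. Apply
Lemma \ref{lem:exchange} along the first $K$ entries of $e$, and then along
its last $K$ entries. The two exchanges move the differentiated column to the
second factor and restore both tails. Averaging over $\gamma'$ gives
\[
\big\|\partial_i[w]\,\beta(e)-[w]\,\beta'(e)\big\|_{n_0}=O(G^{-3}).
\]
Multiply by $q(e)$ and use \eqref{eq:inverse}.
\end{proof}

Summing the first bound of Lemma \ref{lem:transfer} over the sites of a gene
would lose a factor $\ell$. We recover this factor from the continuous
variation of the coalescence times.

\begin{lemma}\label{lem:hide}
Suppose that $\ell>2K$. There is an integer $n_1$ with
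$n_0\le n_1\le n_0+L^{O(1)}$ such that
\[
(\ell-2K)\sup_{\gamma\in B^+}\|\Psi(\gamma)\|_{n_1}\le L^{O(1)}/\sqrt N .
\]
\end{lemma}

\begin{proof}
Fix $\gamma_0\in B^+$. There is a polynomial $h$, vanishing on the boundary of
$B$, such that $|h|,|\partial h|\le L^{O(1)}$ on $B$ and
\[
\int_Bh(\gamma)P(\gamma)\,d\gamma=P(\gamma_0)
\]
for every polynomial $P$ of degree at most $D$ in each variable. Indeed, let
$U_j$ be the Chebyshev polynomials of the second kind, and let $\psi_j$ be the
orthonormal polynomials for the weight $1-x^2$ on $[-1,1]$. On that interval,
$(1-x^2)\sum_{j\le D}\psi_j(x_0)\psi_j(x)$ reproduces the value at $x_0$. Each
$\psi_j$ is a normalized derivative of a Legendre polynomial. By Markov's
inequality and comparison with $U_j$, both $\psi_j$ and $\psi_j'$ are at most
$D^{O(1)}$ in absolute value for $j\le D$ and $|x|\le1+D^{-2}$. Take a product
of two such kernels and rescale to $B$.

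Let $H=h/\varrho$ on $B$, and $H=0$ on all other ordinary gene trees. Then
$|H|\le L^{O(1)}$, and $\E[H(\gamma)\Psi(\gamma)]=\Psi(\gamma_0)$ for an
ordinary gene tree $\gamma$. Here and below, a product containing $H$ is zero
off $B$. Define
\[
a=\E\Big[H(\gamma)\sum_{K<i\le\ell-K}\partial_i[\gamma^\ell]\Big],
\qquad
a'=\E\big[H(\gamma)\Psi(\gamma)[\gamma^\ell]\big].
\]
Since $\partial[\gamma^\ell]=\sum_{i=1}^\ell\partial_i[\gamma^\ell]$,
integration by parts gives
\[
a=-\int_B\partial h\,[\gamma^\ell]\,d\gamma
-\int_Bh\sum_{i\le K\text{ or }i>\ell-K}\partial_i[\gamma^\ell]\,d\gamma .
\]
The last sum has only $2K$ terms. By \eqref{eq:box}, $a=\E[\zeta\delta_X]$
with $|\zeta|\le L^{O(1)}$, and $\E\zeta=0$ because $a$ has total mass zero.
Lemma \ref{lem:score} gives $\|a\|_{n_0}\le L^{O(1)}/\sqrt N$. By Lemma
\ref{lem:transfer},
$\|a\nu^M-(\ell-2K)a'\|_{n_0}\le\ell L^{O(1)}G^{-3}$. Therefore
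\begin{equation}\label{eq:aprime}
\|a'\|_{n_0}\le\alpha,\qquad\text{where}\quad
\alpha=\frac{L^{O(1)}}{(\ell-2K)\sqrt N}
\end{equation}
does not depend on $\gamma_0$.

Now take $r$ independent ordinary genes, with trees $\gamma_1,\dots,\gamma_r$
and total spectrum $W$. Put
\[
\xi=\frac1r\sum_{g=1}^rH(\gamma_g)\Psi(\gamma_g)-\Psi(\gamma_0).
\]
Then
\begin{equation}\label{eq:xi}
a'\nu^{r-1}-\Psi(\gamma_0)\nu^r=\E[\xi\,\delta_W].
\end{equation}
Let $A_n=\sup_{\gamma\in B^+}\|\Psi(\gamma)\|_n$. The measure $\xi$ is an
average of independent centered vectors in the span of the coefficients of
$\Psi$, which has dimension at most $(D+1)^2$. By John's theorem \cite{John},
this space has a Euclidean seminorm lying between $\|\cdot\|_n$ and
$(D+1)\|\cdot\|_n$. Computing the second moment in that seminorm gives
\[
\E\|\xi\|_n\le(D+1)\,A_n\sup|H|/\sqrt r .
\]
Choose $r\le L^{O(1)}$ so that this is at most $A_n/2$ for every $\gamma_0$.
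Equations \eqref{eq:aprime} and \eqref{eq:xi} then imply
\[
A_{n+r}\le\alpha+\tfrac12A_n\qquad(n\ge n_0).
\]
Since $A_{n_0}=O(1)$, iteration gives $A_{n_0+Rr}\le2\alpha+O(G^{-3})$. Take
$n_1=n_0+Rr$.
\end{proof}

\begin{proposition}\label{prop:one}
Under the assumptions of this section,
$\|\sigma-\nu\|_{\lfloor N/2\rfloor}\le L^{O(1)}/\sqrt N$.
\end{proposition}

\begin{proof}
It suffices to prove the bound for $[(\gamma^*)^\ell]-\nu$ and to average over
$\gamma^*$. If $\ell\le2K$, then by \eqref{eq:box} an alignment with tree
$\gamma^*$ has density at most $L^{O(1)}$ relative to an ordinary alignment,
and Lemma \ref{lem:score} applies.

Suppose that $\ell>2K$. For $\gamma\in B$ and $0\le\theta\le1$, put
\[
\gamma_\theta=\gamma^*+\theta(\gamma-\gamma^*),\qquad
w(\theta)=(\gamma^*)^K\,\gamma_\theta^{\,\ell-2K}\,(\gamma^*)^K .
\]
With $\partial$ taken along $\gamma-\gamma^*$, we have
$\frac d{d\theta}[w(\theta)]=\sum_{K<i\le\ell-K}\partial_i[w(\theta)]$. Apply
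the third part of Lemma \ref{lem:transfer} to each term. All but at most $2K$
of the resulting lists $e$ equal $(\gamma_\theta,\dots,\gamma_\theta)$, and
Lemma \ref{lem:hide} bounds their total contribution. The first part of Lemma
\ref{lem:transfer} bounds the others. Integrating in $\theta$ gives
\[
\big\|[(\gamma^*)^\ell]-[w(1)]\big\|_{n_1+M}\le L^{O(1)}/\sqrt N .
\]
Here $n_1+M\le\lfloor N/2\rfloor$, because $N$ exceeds a large power of $L$.

Finally, average over an ordinary $\gamma$ conditioned to lie in $B$. The list
$w(1)$ differs from $\gamma^\ell$ in only $2K$ columns. So \eqref{eq:box} and
Lemma \ref{lem:score} give
$\|\E[w(1)]-\nu\|_{\lfloor N/2\rfloor}\le L^{O(1)}/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]
Given that $j$ genes are early, the spectra have law $\sigma^j\nu^{N-j}$.
Replacing one factor at a time gives
$\|\sigma^j\nu^{N-j}-\nu^N\|\le j\|\sigma-\nu\|_{N-j}$. The number of early
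genes has mean $N\varphi\le Nf$, and it exceeds $N/2$ with probability at most
$2f$. By Proposition \ref{prop:one},
\[
\|P_{12}-P_*\|\le Nf\,L^{O(1)}/\sqrt N+4f .
\]
The same bound holds for $P_{13}$ and $P_{23}$. Under $P_*$, the probabilities
of the three outputs of an estimator sum to at most $1$, which gives the last
assertion.
\end{proof}

\section{Reconstruction from Long Words}\label{sec:long}

In this section, we show that the obstruction disappears once $4^k$ is
slightly larger than $G$. Put
\[
\bar p=p(\tau/2),\qquad c=\tfrac17\log_4(1/\bar p),\qquad
\ell_*=\min\{\ell,G^c\}.
\]

\begin{theorem}\label{thm:long}
In the model of Section \ref{sec:model}, suppose that $4^k\ge GL^3$ and
$\ell\ge\max\{2k,L^2\}$. There is an estimator that uses the pooled spectra
and the values $N,\ell,\mu,\tau$, runs in time polynomial in $G$, and returns
the wrong species tree with probability
\[
O\Big(\frac1{Nf^2\sqrt{\ell_*}}+\frac1{Nf}\Big).
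\]
\end{theorem}

If $\ell\le G^c$, then $N\ge\ell$, so $(Nf)^2\ge Nf^2\sqrt\ell$. In that case
a large constant times $f^{-2}\ell^{-1/2}$ genes suffice.

At this word length a gene can contain many words that also occur in other
genes. We use a second species to decide how to continue at these repeats, in
the spirit of reference-based assembly \cite{MMT}, although here neither
genome is known. We then count the unusually similar pairs of sequences, as in
\cite{MR}. The reconstruction may fail on many more genes than the $Nf$ that
carry the signal. We will show that these failures nearly cancel between pairs
of species.

We begin with a reduction. Let $k'$ be the least integer with
$4^{k'}\ge GL^3$. Keeping the first $k'$ letters of each $k$-mer gives the
pooled $k'$-mer spectra of the genes with their last $k-k'$ letters removed.
Keeping the values of $G$, $L$ and $\ell_*$, we may therefore assume that
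\[
GL^3\le4^k\le4GL^3,\qquad N\ell\le G,\qquad \ell\ge\ell_*/2 .
\]
Fix constants $\frac14<p_1<p_2<p_3<p_0$, and let $\Delta$ be the smallest gap
between these five numbers. Set
\[
b=\lceil6L/\Delta^2\rceil,\qquad \ell_0=\lfloor\ell_*/4\rfloor,\qquad
\varepsilon=(b+1)G4^{1-k}=O(L^{-2}).
\]
Then $k\le b$, $\ell_0\ge L^2/5$, and $k+b\le\ell_0\le\ell-b$. By Hoeffding's
inequality, an average of $b$ independent indicators deviates from its mean by
$\Delta$ in a given direction with probability at most $G^{-12}$. Two words of
length $b$ are \emph{weakly similar} if they agree in at least $p_1b$ places,
and \emph{strongly similar} if they agree in at least $p_3b$ places.

The \emph{de Bruijn graph} of a species has the words of length $k-1$ as
nodes. Each occurrence of a $k$-mer gives an edge from its prefix to its
suffix. A walk \emph{spells} the word formed by the last letters of its edges.
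A \emph{stem} is a walk of $b$ edges whose first node has indegree $0$ and
outdegree $1$, and whose other nodes have indegree and outdegree $1$. For
species $1$ and $2$, compute a number $Z_{12}$ as follows.
\begin{enumerate}
\item List the pairs of stems, one from each graph, that spell strongly
similar words. Including the first nodes, each gives two words of length
$k-1+b$.
\item Extend each pair of words to length $\ell_0$, one letter at a time. At
each step, list all pairs of weakly similar words spelled by walks of $b$
edges from the two current nodes. If the list is nonempty and all its members
begin with the same pair of letters, append these letters. Otherwise discard
the pair.
\item Let $Z_{12}$ be the number of completed pairs that agree in at least
$p_0\ell_0$ places.
\end{enumerate}
Define $Z_{13}$ and $Z_{23}$ in the same way, and return the tree $T_{ij}$
with the largest $Z_{ij}$. The running time is polynomial because
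$4^{2b}=G^{O(1)}$.

The next four lemmas are stated for species $1$ and $2$, but hold for every
pair. They hold conditionally on any gene trees whose coalescence times are at
least $\tau/2$. A \emph{position} is a pair $(g,i)$ with $1\le i\le\ell-k+2$.
In each species it carries the node starting at site $i$ of gene $g$. It is
\emph{initial} if $i\le\ell_0$. For a gene $h$, define three indicators.
\begin{itemize}
\item $Q_h=1$ if the two sequences of $h$ are strongly similar on sites
$k,\dots,k+b-1$ and agree on at least $p_0\ell_0$ of the first $\ell_0$ sites.
\item $U_h=1$ if, in both species, each of the first $b+1$ nodes of $h$ occurs
at no other position.
\item $V_h=1$ if, for $b+1\le i\le\ell_0-k+1$, every weakly similar pair of
words spelled from the nodes at $(h,i)$ begins with the true next letters of
$h$.
\end{itemize}
Adding genes can only decrease $U_h$ and $V_h$. Put
$\widetilde Z_{12}=\sum_hQ_hU_hV_h$.

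\begin{lemma}\label{lem:correct}
We have $Z_{12}=\widetilde Z_{12}$ except with probability $O(G^{-10})$.
\end{lemma}

\begin{proof}
The stems of a species are exactly the beginnings of those genes whose first
$b+1$ nodes occur nowhere else. Let $s_h$ be the coalescence time of the two
sequences of $h$. By a union bound, the following hold except with probability
$O(G^{-10})$. Different genes are not strongly similar on sites
$k,\dots,k+b-1$. Neither are the two sequences of a gene with $p(s_h)<p_2$.
When $p(s_h)\ge p_2$, all corresponding windows of length $b$ in $h$ are
weakly similar.

On this event, each pair in step 1 comes from a single gene $h$, and its true
continuation is on every list in step 2. So only true letters are appended,
and the pair is completed exactly when $V_h=1$.
\end{proof}

To study walks, we record the positions from which their edges come. A
\emph{route} is a sequence of \emph{runs}. Each run starts at a position,
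called its \emph{origin}, and moves forward along its gene through zero or
more edges. A \emph{jump} links the end of each run to the origin of the next.
All routes have at most $b$ edges in total. A route is \emph{open} in a
species if the two ends of each jump carry the same node. Every walk of at
most $b$ edges from the node at $z$ is traced by an open route from $z$. There
are at most $(b+1)^{m+1}G^m$ routes from $z$ with $m$ jumps.

We will use the following elementary fact. Two words of length $n$ at
different places in a uniform sequence agree with probability $4^{-n}$. This
holds even if they overlap, and even given all letters outside one of them, as
one sees by revealing that word from the appropriate end.

\begin{lemma}\label{lem:ball}
Except with probability $G^{-10}$, every position is joined to only $O(L^2)$
positions by open routes, in either direction and either species.
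\end{lemma}

\begin{proof}
Fix a position $z$, a species and a direction, and mark $z$. Say that a
position is covered if it is within distance $2b$ of a marked position in the
same gene. Suppose that an open route, followed from $z$ in the chosen
direction, reaches an uncovered position. Then some jump lands at a position
$x$ that is not within distance $k-1$ of any marked position. The first such
jump leaves from a covered position $x'\ne x$, once trivial jumps are removed.
Mark $x$ and $x'$, and repeat.

In each of the first $r$ rounds there are at most $2r(4b+1)G$ choices of
$(x,x')$. The node at $x$ involves no site used in the earlier equalities, so
the new equality has conditional probability $4^{1-k}$. Hence $r$ rounds occur
with probability at most $(8r\varepsilon)^r$. For $r=\lceil L\rceil$ this is
less than $G^{-12}$. If the procedure stops sooner, all reachable positions
are among the $O(L^2)$ covered ones. A union bound finishes the proof.
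\end{proof}

Put $\eta=L^3\bar p^{\,k}$. Since $\bar p^{\,k}\le G^{-7c}\le\ell_0^{-7}$ and
$\bar p>\frac14$, we have
\begin{equation}\label{eq:eta}
1/(4G)\le\eta=O(\ell_0^{-5}).
\end{equation}

\begin{lemma}\label{lem:trap}
To each initial position $z$ we can attach a family of events, called traps at
$z$, with the following properties. Each trap is determined by a specified set
of genes, which it is said to visit.
\begin{enumerate}
\item If $V_h=0$, a trap occurs at an initial position of $h$.
\item The probabilities of the traps at $z$ sum to $O(\eta)$.
\item For a gene $g$ not containing $z$, the probabilities of the traps at $z$
that visit $g$ sum to $O(\eta/N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call two positions close if they are in the same gene at distance at most
$4b$. Call a route simple if no two of its origins are close. Runs whose
origins are not close use disjoint sites, and no node overlaps both. A simple
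route with $m$ jumps is open with probability $4^{(1-k)m}$. Summed over the
simple routes from $z$ with $m$ jumps, this is at most $(b+1)\varepsilon^m$.
Given that a simple route is open, the letters of any one run are uniform, and
the letters spelled by later runs are uniform and independent of them. We
define three kinds of trap.

\emph{(a) A route returns close to itself.} Take a simple route from $z$ with
$m$ jumps, followed by one more jump to a position $x'$ close to an earlier
origin. The node at $x'$ overlaps at most one earlier run. If it does, let $x$
be the end of that run, and let $d$ be the number of edges traversed after it.
We exclude the case in which $x'=x+d$ and $d<k$. The trap is that all the
jumps are open, in one of the two species.

Given that the simple part is open, the last jump is open with probability
$4^{1-k}$. This is clear if the node at $x'$ overlaps no run, or if
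$d\ge k-1$. Otherwise the current node consists of the $k-1-d$ letters
starting at $x+d$, followed by $d$ independent uniform letters. The claim then
follows from $x'\ne x+d$. These traps have total probability at most
\[
2\sum_m(b+1)\varepsilon^m(m+1)(8b+1)4^{1-k}=O(L^24^{-k}).
\]

\emph{(b) Routes in the two species meet.} Take two simple routes from $z$.
Suppose that the second ends with a jump landing close to an origin of the
first, and that none of its $m'$ earlier jumps does so. The trap is that the
first is open in species $1$ and the second in species $2$.

Each of the $m'$ earlier jumps lands in columns that have not yet been used,
and is open with conditional probability $4^{1-k}$. For the last jump,
condition on all of species $1$, and on species $2$ outside the node where the
jump lands. The letters of that node are then independent, and each takes any
given value with probability at most $\bar p$. If the first route has $m$
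jumps, we obtain the total
\[
\sum_{m,m'}(b+1)^2\varepsilon^{m+m'}(m+1)(8b+1)\bar p^{\,k-1}=O(\eta).
\]

\emph{(c) Unrelated routes look similar.} Take two simple routes from $z$,
each with $b$ edges, such that no jump of the second lands close to an origin
of the first. Suppose that one of them has no edge in its first run. The trap
is that they are open in species $1$ and $2$, respectively, and spell weakly
similar words. Given that both are open, the route that jumps at once spells a
uniform word independent of the other word. These traps have total probability
$O(L^2G^{-12})$.

This proves the second property. For the third, a trap can visit $g$ only if
one of the jumps for which we allowed $G$ destinations lands in $g$. As $g$
has at most $G/N$ positions, each term above gains a factor $1/N$ times the
number of such jumps. The sums keep their orders apart from the factor $1/N$.

For the first property, suppose that $V_h=0$, and trace the two offending
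walks by open routes with as few jumps as possible. If one route is not
simple, stop it at the first jump that lands close to an earlier origin. This
gives a trap of kind (a). The excluded case cannot arise: a walk of fewer than
$k$ edges is determined by its length and its end nodes, so running from $x$
to $x+d$ would trace the same walk with fewer jumps. If both routes are simple
and give no trap of kind (b), they give one of kind (c), because a route
spelling a wrong first letter must jump at once.
\end{proof}

\begin{lemma}\label{lem:influence}
For a gene $g$, let $J_g$ be the number of genes $h\ne g$ for which deleting
$g$ changes $V_h$ from $0$ to $1$. Then $\E J_g^2=O(1/\ell_0)$.
\end{lemma}

\begin{proof}
Say that $h$ reaches a node if, in the species considered, an open route
avoiding $g$ leads from an initial position of $h$ to a position carrying that
node. If $h$ is counted by $J_g$, an offending walk uses an edge of $g$. The
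part of the walk before the first such edge shows that $h$ reaches a node of
$g$.

Condition on the other genes, and assume that they satisfy the conclusion of
Lemma \ref{lem:ball}. Each $h$ then reaches $O(\ell_0L^2)$ nodes, and each
node is reached by $O(L^2)$ genes. Every node of $g$ is uniform. So a given
$h$ reaches a node of $g$ with probability
\begin{equation}\label{eq:reach}
O(\ell\,\ell_0L^24^{-k})=O(\ell_0/N).
\end{equation}
Moreover, $J_g$ is at most the sum, over both species and all positions of
$g$, of the number of genes reaching the node there. This sum has mean
$O(\ell_0)$ and terms of size $O(L^2)$. Splitting by species and by position
modulo $k$ gives $2k$ sums of independent terms. Chernoff's bound now shows
that
\[
J_g=O(\ell_0+L^4)=O(\ell_0^2)
\]
except with probability $O(G^{-10})$.

Each $h$ counted by $J_g$ also has a trap at an initial position. The expected
number of $h\ne g$ with such a trap visiting $g$ is $O(\ell_0\eta)$. The
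expected number with such a trap avoiding $g$ is $O(N\ell_0\eta)$. The latter
traps are determined by the other genes, so \eqref{eq:reach} applies to them.
Therefore $\E J_g=O(\ell_0^2\eta+G^{-9})$. By \eqref{eq:eta},
\[
\E J_g^2=O(\ell_0^2)\,\E J_g+O(N^2G^{-10})=O(\ell_0^4\eta)=O(1/\ell_0).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
Suppose that the species tree is $T_{12}$. For $0\le\theta\le\varphi$,
consider the model in which each gene is independently early with probability
$\theta$ and otherwise ordinary. The true model has $\theta=\varphi$. All
estimates below are uniform in $\theta$.

For an early gene and the pair $12$, we have $p(s)\ge p_0$. The central limit
theorem gives $\Prob(Q_h=1)\ge\frac12-o(1)$ in this case. For an early gene
and another pair, or for an ordinary gene and any pair, the coalescence time
is $\tau$ plus a standard exponential variable. Hoeffding's inequality then
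gives
\[
\Prob(Q_h=1)\le\int_0^\infty e^{-t}e^{-2\ell_0(p_0-p(\tau+t))^2}\,dt
=O(\ell_0^{-1/2}).
\]
Without conditioning on the type, $\Prob(Q_h=1)=O(\ell_0^{-1/2}+f)$.

Fix a pair of species. Let $I_g$ be the value of $\widetilde Z$ minus its
value when gene $g$ is deleted. By monotonicity,
\[
Q_gU_gV_g-J_g-J'_g\le I_g\le Q_g ,
\]
where $J'_g$ counts the genes $h\ne g$ with $Q_h=1$ for which, in one of the
two species, one of the first $b+1$ nodes occurs in $g$. The indicator $Q_h$
depends only on the set of sites at which the two sequences agree, and this
set is independent of either sequence alone. Given $g$, the count $J'_g$ is
therefore a sum of independent indicators with mean at most
$2\varepsilon\Prob(Q_h=1)$. Also, $\Prob(U_g=0)\le2\varepsilon$ and
$\Prob(V_g=0)=O(\ell_0\eta)$, whatever the gene trees.

Together with Lemma \ref{lem:influence}, these bounds have two consequences.
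First, $\E I_g^2=O(\ell_0^{-1/2}+f)$. The Efron--Stein inequality \cite{BLM}
gives
\begin{equation}\label{eq:var}
\Var\widetilde Z\le\sum_g\E I_g^2=O\big(N(\ell_0^{-1/2}+f)\big).
\end{equation}
Second, the mean of $I_g$ is at least $\frac12-o(1)$ when $g$ is early and the
pair is $12$, and is $o(1)$ for every other type and pair.

Let $F(\theta)=\E_\theta[\widetilde Z_{12}-\widetilde Z_{13}]$. The star tree
is symmetric, so $F(0)=0$. Differentiating the product measure gives
\[
F'(\theta)=\sum_g\Big(\E[I_g^{12}-I_g^{13}\mid g\text{ early}]
-\E[I_g^{12}-I_g^{13}\mid g\text{ ordinary}]\Big)\ge\frac N3 .
\]
Thus $F(\varphi)\ge N\varphi/3$, and the same holds with $23$ in place of
$13$. Since $\varphi$ has order $f$, the theorem follows from \eqref{eq:var},
Chebyshev's inequality and Lemma \ref{lem:correct}.
\end{proof}

Combining Theorems \ref{thm:short} and \ref{thm:long} gives the threshold.

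\begin{corollary}\label{cor:threshold}
Consider the model of Section \ref{sec:model}, with $N,\ell,\mu,\tau$ known,
$k\le\ell/2$, and a species tree chosen uniformly from
$T_{12},T_{13},T_{23}$. Suppose that $G\to\infty$ and that, for some fixed
$\delta>0$,
\[
Nf\to\infty,\qquad Nf^2\sqrt{\ell_*}\to\infty,\qquad Nf^2\le G^{-\delta}.
\]
Then the best probability of recovering the tree from the pooled spectra tends
to
\[
\begin{cases}
1/3&\text{if }k\le\log_4G-6\log_4\log G,\\
1&\text{if }k\ge\log_4G+3\log_4\log G.
\end{cases}
\]
\end{corollary}

\begin{proof}
The last hypothesis makes the bound in Theorem \ref{thm:short} tend to zero.
The last two imply that $\ell\ge G^{2\delta}\ge L^2$ eventually, so Theorem
\ref{thm:long} applies.
\end{proof}

\begin{example}
Let $f\to0$, with $N$ of order $f^{-2+a}$ and $\ell$ of order $f^{-3a}$, where
$0<a<2c/3$. Then $\ell\le G^c$, and Corollary \ref{cor:threshold} applies.
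Just below the threshold, each spectrum has about $f^{-2-2a}$ coordinates,
which is far more than the number of genes. The three spectra are nevertheless
asymptotically useless for choosing the tree. Adding $O(\log\log G)$ letters
to the words makes the choice reliable.
\end{example}

\section{Reconstruction from $k$-mer Distances}\label{sec:dist}

In this section, we show that the number $f^{-2}$ in Theorem \ref{thm:short}
cannot be raised in general. The estimator is the squared Euclidean distance
studied in \cite{ARS,DS}, applied to the pooled spectra.

\begin{proposition}\label{prop:dist}
In the model of Section \ref{sec:model}, suppose that $2k\le\ell$, $kf\le1$
and $4^k\le G$. Choosing the tree $T_{ij}$ that minimizes $\|X_i-X_j\|_2^2$
has error probability
\[
O\Big(\frac1{Nf^2}+\frac{k^2}{f^2(4p_0^2)^k}\Big).
\]
\end{proposition}

\begin{proof}
Let $D_g^{ij}$ be the number of windows of length $k$ in gene $g$ on which
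species $i$ and $j$ agree. Two $k$-mers at different windows agree with
probability $4^{-k}$, whether or not they belong to the same species.
Expanding the square therefore gives
\[
\|X_i-X_j\|_2^2=2N(\ell-k+1)-2\sum_gD_g^{ij}+W_{ii}+W_{jj}-2W_{ij},
\]
where $W_{ij}$ is the sum of the centered agreement indicators over ordered
pairs of different windows. Two of these indicators are uncorrelated if one of
their four windows is disjoint from the other three. There are $O(k^2G^2)$
remaining quadruples, and each has covariance at most $4^{-k}$. Hence
$\E W_{ij}^2=O(k^2G^24^{-k})$.

Since $kf\le1$, we have $p(\tau-f)^k=O(p_0^k)$. Separating disjoint from
overlapping windows gives
$\E(D_g^{ij})^2=O(\ell^2p_0^{2k}+k\ell p_0^k)$. Under $T_{12}$, ordinary genes
contribute equally to all pairs, so
\[
\E[D_g^{12}-D_g^{13}]\ge\varphi(\ell-k+1)\,p_0^k
\Big(1-\int_0^\infty e^{-t}\frac{p(\tau+t)}{p_0}\,dt\Big).
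\]
This has order $f\ell p_0^k$. Chebyshev's inequality bounds the error by a
constant times
\[
\frac1{Nf^2}+\frac{k}{Gf^2p_0^k}+\frac{k^2}{f^2(4p_0^2)^k}.
\]
The middle term is at most the last, because $G\ge4^k$.
\end{proof}

Suppose that $p_0>\frac12$, and take
$k=\lceil3\log(1/f)/\log(4p_0^2)\rceil$. If $\ell$ is a sufficiently large
power of $1/f$, then $4^k\le G/L^6$. The distance succeeds as $f\to0$ whenever
$Nf^2\to\infty$. For these parameters, Theorem \ref{thm:short} shows that no
other use of the pooled spectra can save more than a power of $\log(1/f)$ in
the number of genes.

\section{Discussion}\label{sec:disc}

The usual rule of taking $4^k$ larger than the genome size is meant to
suppress chance matches. In the model studied here it has a second meaning.
Below this word length, the pooled counts do not retain enough information
about which sites share a gene tree to exploit long genes. Above it, that
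information can be recovered by comparing species, even though individual
genes may still contain many repeated words. The lower bound applies to every
function of the spectra, including Jaccard indices and MinHash sketches.

The results are asymptotic, and neither the powers of $\log G$ nor the
constant $c$ has been optimized. The estimator of Section \ref{sec:long} shows
that the information is present, and is not intended as a practical algorithm.
For $\ell>G^c$ it uses only part of each gene. We have not determined the word
length at which such long genes yield the full rate of \cite{MR}.

We have also assumed three species, a clock, equal gene lengths, exact counts
of the $k$-mers lying within genes, and no indels. It would be useful to
remove these assumptions, and to estimate the root height from the data.
Indels are the most interesting case, since Lemma \ref{lem:exchange} would
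then have to exchange segments of different lengths. A further question is how
the threshold changes when the counts of different genes are kept separate, as
in \cite{DS}. The other genes are then unavailable to hide an early one, so
the argument of Section \ref{sec:short} does not apply.

\end{document}
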